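\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\setlist[enumerate]{label=(\roman*)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ext}{\mathrm{ext}}

\title{Separable Choice in Finite Domains: Two Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision makers choose from finite menus indexed by finitely many covariate values. Their joint behavior is separable if a single lottery over profiles of choice functions generates it at all covariate values. Kashaev, Pl\'avala, and Aguiar deduce two characterizations of separability from theorems on tensor products of cones. We prove both directly. The first says that, when all choice functions are allowed, a joint rule of two decision makers is separable exactly when it is the average marginal of a no-signaling extension with one replica of the second decision maker for each of her covariate values. Our proof, which streamlines an argument from physics, uses one random shift and one uniform draw. The second says that products of individual restrictions describe a model exactly when at most one decision maker has linearly dependent allowable choice functions. For its hard direction we give a new argument of about a page, based on a minimal non-face of a polytope and an edge leaving it.
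\end{abstract}

\section{Introduction}\label{sec:intro}

When can correlated choices be attributed entirely to a common shock? And when can an analyst settle the matter by combining tests designed for one decision maker (DM) at a time? \citet{KPA}, henceforth KPA, answer both questions in finite domains. Each answer rests on an imported theorem about convex cones. This paper gives proofs that need neither import.

Formally, a joint probabilistic choice rule is \emph{separable} if it is a mixture of profiles of individual choice functions, with weights that do not vary with the covariates. The main theorem of KPA, their Theorem~1, concerns two DMs who may use any choice function. It equates separability with the existence of no-signaling extensions to replicas of DM~2. If DM~2 has $m$ covariate values, then $m$ replicas suffice, and the extension only has to reproduce the rule on average. To prove this, we deal the $m$ covariate values to the replicas by a random cyclic shift and read their answers as one choice function. Laying out the resulting probabilities on the unit interval produces the required mixture.

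KPA also call their uniqueness characterization a main result (their Theorem~2, and Theorem~3 for any finite number of DMs). Here each DM is confined to a set of allowable choice functions. Products of the individual restrictions describe the joint model if and only if at most one of these sets is linearly dependent. The difficulty is to start from two arbitrary dependent sets and find a rule that satisfies all product restrictions but lies outside the model. We write such a rule as a sum of four terms, and exclude it from the model by evaluating three linear functionals. The only outside inputs are Farkas' lemma and textbook facts about faces of polytopes. We do not need KPA's assumption that the allowable sets are generating.

The two simplifications differ in size. A short proof of the first theorem is already implicit in the physics literature. We remove steps from it, but its central idea is not ours. For the second theorem we replace the core of the known proofs by an argument that, to our knowledge, is new.

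\paragraph{Literature Review.}
KPA obtain their first theorem from Theorem~2 of \citet{AMP}, after identifying no-signaling rules with elements of a maximal tensor product. The idea of asking each replica a different question is due to \citet{TDS} for quantum states and to \citet[Result~1]{MAG} for no-signaling rules. The latter assume a symmetric extension, condition on the answers of the replicas, and obtain a model with random local responses. To reach KPA's statement from there, one symmetrizes beforehand and makes the responses deterministic afterwards, as in \citet{Fine}. The cyclic shift comes from \citet{PB}, who use it to show that the average marginal obeys every Bell inequality. They too condition on the answers, and separability follows from their result by a separating hyperplane. We combine their shift with ordinary inverse-transform sampling. This yields deterministic types at once, without conditioning, a separate symmetrization step, or duality.

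KPA obtain the uniqueness characterization from the solution of Barker's conjecture by \citet{ALPP}. That proof places each non-simplicial cone between cones over a kite and a blunt square, using a topological argument, and then verifies a long polynomial identity. Choice models only need the polyhedral case, proved by \citet[Result~2]{ALP} and by \citet{DB}. Both reduce the problem to dimension three. The former then use a planar normal form and a Bell-type computation, and the latter analyzes the faces of a tensor product of cones over polygons. \citet{UOW} recently gave an analytic proof that also covers infinite dimensions. Our argument applies only to polytopes, but it needs no reduction of dimension, normal form, or topology.

It does borrow two ideas. The shape of our four-term tensor is that of \citet[Lemma~6]{ALPP}, which recalls the box of \citet{PR}. Ruling out latent types through events of probability zero is in the manner of \citet{Hardy}. What we add is the choice of the terms from a minimal non-face, together with the short test of nonseparability that this choice permits. The easy direction goes back to \citet{NP}, and we give the usual dual-basis proof. In economics, \citet{CMT} established a version of that direction.

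\paragraph{Roadmap.}
Section~\ref{sec:setup} fixes notation. Section~\ref{sec:simple} shows the new argument at work on binary menus. Section~\ref{sec:general} states the two characterizations, and Section~\ref{sec:conclusions} closes the paper. Appendix~\ref{app:proofs} holds the statement for many DMs and the complete proofs. The proof of the main theorem, in Appendix~\ref{app:replicas}, is independent of the rest of the appendix.

\section{Separable and Entangled Choice}\label{sec:setup}

\paragraph{One DM.}
DM $t$ sees a covariate $x$ from a nonempty finite set $X_t$ and chooses from a nonempty finite menu $M_t(x)$. A \emph{choice function} $c$ selects $c(x)\in M_t(x)$ for every $x\in X_t$. Let $\C^t$ be the set of all her choice functions. We identify $c$ with the vector, indexed by pairs $(y,x)$ with $y\in M_t(x)$, whose entry is $1$ if $c(x)=y$ and $0$ otherwise.

\paragraph{Several DMs.}
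A \emph{joint rule} $\rho$ of $T$ DMs specifies a distribution $\rho(\cdot\,;x_1,\dots,x_T)$ on $\prod_tM_t(x_t)$ for every profile of covariates. It satisfies \emph{no-signaling} if, for every $t$, the joint distribution of the choices of the DMs other than $t$ is unaffected by $x_t$. When each DM $t$ follows a choice function $c^t$, the joint rule is the Kronecker product $c^1\otimes\dots\otimes c^T$.

\begin{definition}\label{def:separable}
A joint rule $\rho$ is \emph{separable} if there is a random profile $(c^1,\dots,c^T)\in\prod_t\C^t$ such that, at all covariates and choices,
\[
\rho(y_1,\dots,y_T;x_1,\dots,x_T)=\Pr\left(c^t(x_t)=y_t\text{ for all }t\right).
\]
\end{definition}

No-signaling is a system of homogeneous linear equations, and every product $c^1\otimes\dots\otimes c^T$ solves it. So does every linear combination of such products, and in particular every separable rule. A no-signaling rule that is not separable is \emph{entangled}.

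\section{Entangled Choice in the Simple Domain}\label{sec:simple}

Take two DMs with covariates and alternatives in $\{0,1\}$, and write a choice function as the word $c(0)c(1)$. Let $a=10$, $b=00$, and $u=11$. Table~\ref{tab:box} displays
\[
\rho=\tfrac12\left(a\otimes b+b\otimes a+u\otimes u-a\otimes a\right).
\]
This is a Popescu--Rohrlich box, which KPA use to describe match rigging.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c||c|c|}
\hline
DM 1 / DM 2 & $0,0$ & $1,0$ & $0,1$ & $1,1$\\
\hline\hline
$0,0$ & $0$ & $1/2$ & $1/2$ & $0$\\
\hline
$1,0$ & $1/2$ & $0$ & $0$ & $1/2$\\
\hline\hline
$0,1$ & $1/2$ & $0$ & $1/2$ & $0$\\
\hline
$1,1$ & $0$ & $1/2$ & $0$ & $1/2$\\
\hline
\end{tabular}
\caption{The four-term rule. Each label lists a choice and then a covariate value.}
\label{tab:box}
\end{table}

Suppose that $\rho$ were separable, and let $E=\{a,b\}$ and $F=\{u\}$. The two DMs agree whenever at least one covariate equals $1$. A DM whose choice function is outside $E$ picks $1$ at covariate $1$, so her partner's choice function is $11$. Hence, with probability one, both choice functions are in $E$ or both are in $F$. The quantity $p(c)=c(0)-c(1)$ is nonnegative on $E\cup F$, so $p(c^1)p(c^2)\geq0$. Yet by the table its expectation is $0-\frac12-\frac12+\frac12<0$.

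The four choice functions are the vertices of a square. The diagonal $\{b,u\}$ is a minimal set of vertices that is not a face, and $E$ is an edge leaving that set. Every polytope other than a simplex has such a set and such an edge, which is why the argument generalizes.

\section{Two General Characterizations}\label{sec:general}

\subsection{Characterization via Replicas}\label{subsec:replicas}

Let $T=2$. A \emph{replica} of DM~2 is a DM with the same covariate set and menus. Let $\rho^{\ext}$ be a no-signaling joint rule of DM~1 and $k$ replicas, and let $\rho^{\ext}_j$ be its marginal on DM~1 and replica $j$. No-signaling lets us change the covariates of the other replicas one at a time without changing this marginal. So $\rho^{\ext}_j$ is a joint rule of two DMs, and it equals KPA's virtual rule, which averages over those covariates.

\begin{definition}
A joint rule $\rho$ is \emph{$k$-marginalizable} if some no-signaling $\rho^{\ext}$ with $k$ replicas has $\rho^{\ext}_j=\rho$ for all $j$. It is \emph{$k$-marginalizable on average} if some no-signaling $\rho^{\ext}$ with $k$ replicas has $\frac1k\sum_j\rho^{\ext}_j=\rho$.
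\end{definition}

\begin{theorem}[KPA, Theorem 1]\label{thm:replicas}
For a joint rule $\rho$ of two DMs with arbitrary finite covariate sets and finite menus, these statements are equivalent:
\begin{enumerate}
\item $\rho$ is separable;
\item $\rho$ is $k$-marginalizable for every integer $k\geq1$;
\item $\rho$ is $\abs{X_2}$-marginalizable on average.
\end{enumerate}
\end{theorem}

One DM reveals one value of her choice function, whereas $\abs{X_2}$ replicas can reveal all the values together. No-signaling makes the distribution of the revealed function the same at every covariate of DM~1, so that function can serve as a latent type.

\subsection{Characterization via Linear Independence}\label{subsec:unique}

Now confine DM $t$ to a nonempty set $\D^t\subseteq\C^t$ of \emph{allowable} choice functions, for instance those that maximize a preference. Let $A^t$ be the matrix whose columns are the elements of $\D^t$. Let $H^t$ be any matrix with
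\[
\{A^t\nu:\nu\geq0\}=\{z:H^tz\geq0\}.
\]
Its rows are the individual restrictions on DM $t$. In KPA's terminology, the model \emph{produces only separable restrictions} if, for every joint rule $\rho$,
\begin{equation}\label{eq:only}
\rho=\Big(\bigotimes_tA^t\Big)\nu\ \text{ for some }\nu\geq0
\quad\iff\quad
\Big(\bigotimes_tH^t\Big)\rho\geq0.
\end{equation}
Since $\rho$ is a joint rule, any such $\nu$ sums to one.

\begin{theorem}\label{thm:unique}
A model of two DMs with finite covariate sets and finite menus produces only separable restrictions if and only if $A^1$ or $A^2$ has linearly independent columns.
\end{theorem}

KPA's Theorem~2 is the case of the simple domain with $\D^2=\C^2$. The four columns of $A^2$ are then dependent. The condition thus reduces to independence of the columns of $A^1$, which is their unique representation property.

\section{Conclusions}\label{sec:conclusions}

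In finite domains, both characterizations of separable choice have short constructive proofs. From a no-signaling extension with $\abs{X_2}$ replicas, one reads off a lottery over choice functions. From two linearly dependent sets of allowable choice functions, one reads off a rule that passes every product restriction and still lies outside the model.

\appendix
\section{The General Statement and Proofs}\label{app:proofs}

\subsection{Setup and the General Theorem}\label{app:setup}

Theorem~\ref{thm:unique} is the case $T=2$ of the following result.

\begin{theorem}[cf.\ KPA, Theorem 3]\label{thm:general}
A model of finitely many DMs, with finite covariate sets and finite menus, produces only separable restrictions if and only if at most one of the matrices $A^t$ has linearly dependent columns. The same holds if no-signaling is added to the right-hand side of \eqref{eq:only}.
\end{theorem}

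KPA use the version with no-signaling added. They also assume that each $A^t$ is generating, meaning that its columns span all individual choice rules.

Call a linear functional \emph{valid} for DM $t$ if it is nonnegative on $\D^t$. The rows of $H^t$ and the coordinate functionals are valid. So is $\sigma^t$, the sum of the coordinates at one fixed covariate value, which equals $1$ on every choice function.

Call $F\subseteq\D^t$ a \emph{face} if some valid functional $h_F$ is zero on $F$ and positive on $\D^t\setminus F$. An \emph{edge} is a face with two elements. The sets $\emptyset$ and $\D^t$ are faces, and so is any intersection of faces. The elements of $\D^t$ are $0$--$1$ vectors, so they are exactly the vertices of their convex hull. Since $\sigma^t=1$ on this polytope, affine functions on it are restrictions of linear ones. Our faces are therefore the vertex sets of its faces in the usual sense.

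We use two textbook facts \citep[Lectures~1--3]{Ziegler}.
\begin{enumerate}[label=(F\arabic*)]
\item \emph{Farkas' lemma.} A linear functional that is nonnegative on $\{z:Hz\geq0\}$ is a nonnegative combination of the rows of $H$.
\item The vertices and edges of a polytope that lie in a given nonempty face form a connected graph.
\end{enumerate}
By (F1) and multilinearity, for any vector $z$,
\begin{equation}\label{eq:valid}
\Big(\bigotimes_tH^t\Big)z\geq0
\quad\implies\quad
(h^1\otimes\dots\otimes h^T)(z)\geq0\ \text{ for all valid }h^1,\dots,h^T.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}

\begin{lemma}\label{lem:edge}
If $\D^t$ is linearly dependent, then it has an edge $E=\{a,b\}$ and a face $F$ disjoint from $E$ such that
\begin{enumerate}
\item every valid functional that vanishes on $F\cup\{b\}$ vanishes at $a$;
\item some linear functional $p$ vanishes on $F\cup\{b\}$ and has $p(a)=1$.
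\end{enumerate}
\end{lemma}

\begin{proof}
Some subset of $\D^t$ is not a face, since otherwise the functionals $h_{\D^t\setminus\{c\}}$, $c\in\D^t$, would show that $\D^t$ is independent. Let $S$ be an inclusion-minimal subset that is not a face, and let $G$ be the smallest face containing it. Then $\emptyset\neq S\subsetneq G$. By (F2), some edge $\{a,b\}$ has $b\in S$ and $a\in G\setminus S$. The set $F=S\setminus\{b\}$ is a face by minimality, and it contains neither $a$ nor $b$.

A valid functional that vanishes on $S$ vanishes on $G$, which gives (i). For (ii) we need $a\notin\operatorname{span}S$. Suppose that $a=\sum_{s\in S}\lambda_ss$. Each $S\setminus\{s\}$ is a face, and applying $h_{S\setminus\{s\}}$ gives $\lambda_s\geq0$. Applying $\sigma^t$ gives $\sum_s\lambda_s=1$. So the vertex $a$ is a convex combination of other vertices, which is impossible.
\end{proof}

\paragraph{Necessity.}
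Suppose that two of the allowable sets, say $\D^1$ and $\D^2$, are dependent. For $t=1,2$, take $E^t=\{a^t,b^t\}$, $F^t$, and $p^t$ from Lemma~\ref{lem:edge}, and let $u^t$ be the sum of the elements of $F^t$. Define
\[
\omega=a^1\otimes b^2+b^1\otimes a^2+u^1\otimes u^2-\varepsilon\,a^1\otimes a^2.
\]

\emph{Step 1: $(H^1\otimes H^2)\omega\geq0$ for some $\varepsilon\in(0,1]$.}
For rows $h^1$ of $H^1$ and $h^2$ of $H^2$,
\[
(h^1\otimes h^2)(\omega)=h^1(a^1)h^2(b^2)+h^1(b^1)h^2(a^2)+h^1(u^1)h^2(u^2)-\varepsilon\,h^1(a^1)h^2(a^2).
\]
The first three terms are nonnegative. Suppose that the last is nonzero, so that $h^1(a^1)>0$ and $h^2(a^2)>0$. If $h^1(b^1)$ or $h^2(b^2)$ is positive, then so is one of the first two terms. If both are zero, then Lemma~\ref{lem:edge}(i) gives $h^1(u^1)>0$ and $h^2(u^2)>0$, and the third term is positive. There are finitely many pairs of rows, so one small $\varepsilon$ works for all of them. Fix it.

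\smallskip
\emph{Step 2: $\omega$ is not a nonnegative combination of allowable products.}
Suppose that $\omega=\sum\nu(c^1,c^2)\,c^1\otimes c^2$, where the sum is over $\D^1\times\D^2$ and $\nu\geq0$. Each of the four terms defining $\omega$ is annihilated by $h_{E^1}\otimes h_{F^2}$ and by $h_{F^1}\otimes h_{E^2}$. Both functionals are nonnegative on allowable products. Hence every pair with $\nu(c^1,c^2)>0$ satisfies
\[
\left(c^1\in E^1\ \text{ or }\ c^2\in F^2\right)
\quad\text{and}\quad
\left(c^1\in F^1\ \text{ or }\ c^2\in E^2\right).
\]
Since $E^t\cap F^t=\emptyset$, the pair lies in $E^1\times E^2$ or in $F^1\times F^2$. On $E^t\cup F^t$ the functional $p^t$ takes only the values $0$ and $1$, so $(p^1\otimes p^2)(\omega)\geq0$. But the definition of $\omega$ gives $(p^1\otimes p^2)(\omega)=-\varepsilon$, a contradiction.

\smallskip
\emph{Step 3: normalization.}
Fix $c^t\in\D^t$ for each $t\geq3$, if there are such DMs, and let
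\[
\rho=\frac{\omega\otimes c^3\otimes\dots\otimes c^T}{2+\abs{F^1}\abs{F^2}-\varepsilon}.
\]
By Step~1, $(\bigotimes_tH^t)\rho\geq0$. Taking coordinate functionals in \eqref{eq:valid} gives $\rho\geq0$. Moreover, $\rho$ is a linear combination of products of choice functions with coefficients summing to one. So it is a joint rule and satisfies no-signaling. If $\rho$ satisfied the left-hand side of \eqref{eq:only}, then applying $\sigma^t$ to each factor $t\geq3$ would contradict Step~2. Thus \eqref{eq:only} fails, with or without no-signaling on its right-hand side.

\paragraph{Sufficiency.}
The left-hand side of \eqref{eq:only} always implies no-signaling. It also implies the right-hand side, because each $H^tA^t$ has nonnegative entries.

For the converse, suppose after relabeling that $\D^t$ is independent for all $t\geq2$, and that $(\bigotimes_tH^t)\rho\geq0$. For $t\geq2$ and $c\in\D^t$, choose a linear functional $\ell^t_c$ equal to $1$ at $c$ and to $0$ on the rest of $\D^t$. It is valid. The matrix $P^t=\sum_{c\in\D^t}c\,\ell^t_c$ fixes every element of $\D^t$, so each row of $I-P^t$ is valid, and so is its negative. Use these functionals in position $t$ of \eqref{eq:valid}, with coordinate functionals elsewhere. It follows that applying $P^t$ to factor $t$ leaves $\rho$ unchanged. Therefore
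\[
\rho=(I\otimes P^2\otimes\dots\otimes P^T)\rho=\sum_{c=(c^2,\dots,c^T)}z_c\otimes c^2\otimes\dots\otimes c^T,
\]
where $c^t$ ranges over $\D^t$ and $z_c=(I\otimes\ell^2_{c^2}\otimes\dots\otimes\ell^T_{c^T})\rho$. By \eqref{eq:valid}, $H^1z_c\geq0$. So each $z_c$ is a nonnegative combination of elements of $\D^1$, and $\rho$ satisfies the left-hand side of \eqref{eq:only}.\qed

\subsection{Proof of Theorem~\ref{thm:replicas}}\label{app:replicas}

\noindent\textbf{(i) $\implies$ (ii).}
Draw $(c^1,c^2)$ as in Definition~\ref{def:separable}. Let DM~1 follow $c^1$ and let all $k$ replicas follow $c^2$. The resulting rule satisfies no-signaling, and its marginal on DM~1 and any replica is $\rho$.

\medskip
\noindent\textbf{(ii) $\implies$ (iii).}
Take $k=\abs{X_2}$.

\medskip
\noindent\textbf{(iii) $\implies$ (i).}
Let $m=\abs{X_2}$ and let $\rho^{\ext}$ be the extension given by (iii). Label both the elements of $X_2$ and the replicas by the integers modulo $m$.

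Draw a shift $s$ uniformly modulo $m$. Give DM~1 the covariate $x_1$, give replica $x+s$ the covariate $x$ for each $x\in X_2$, and draw everyone's choices from $\rho^{\ext}$. Let $y_1$ be the choice of DM~1 and $c(x)$ the choice of replica $x+s$. Then $c\in\C^2$. Write $Q(y_1,c;x_1)$ for the distribution of $(y_1,c)$. By no-signaling,
\begin{equation}\label{eq:q}
q(c)=\sum_{y_1\in M_1(x_1)}Q(y_1,c;x_1)\quad\text{does not depend on }x_1.
\end{equation}
Each replica is equally likely to be the one who receives a given covariate $x_2$, so
\begin{equation}\label{eq:marg}
\sum_{c:\,c(x_2)=y_2}Q(y_1,c;x_1)=\frac1m\sum_j\rho^{\ext}_j(y_1,y_2;x_1,x_2)=\rho(y_1,y_2;x_1,x_2).
\end{equation}

Cut $[0,1)$ into intervals $J_c$ of length $q(c)$, one for each $c\in\C^2$. For each $x_1$ separately, \eqref{eq:q} lets us cut $J_c$ into pieces of length $Q(y_1,c;x_1)$, labeled by $y_1\in M_1(x_1)$. Draw one uniform point $\theta\in[0,1)$. Let $c^2$ be the $c$ with $\theta\in J_c$, and for each $x_1$ let $c^1(x_1)$ be the label of the piece that contains $\theta$ in the cutting for $x_1$. This defines a random element $(c^1,c^2)$ of $\C^1\times\C^2$ such that $(c^1(x_1),c^2)$ has distribution $Q(\cdot\,;x_1)$ for every $x_1$. By \eqref{eq:marg}, $(c^1(x_1),c^2(x_2))$ has distribution $\rho(\cdot\,;x_1,x_2)$. Hence $\rho$ is separable.\qed

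\begin{remark}
The proof also covers $T>2$. Replace each DM $t\geq2$ by $\abs{X_t}$ replicas. Then $\rho$ is separable if and only if it is the average, over all selections of one replica of each DM $t\geq2$, of the marginals of some no-signaling extension on DM~1 and the selected replicas. For necessity, let every replica of DM $t$ follow $c^t$. For sufficiency, draw an independent shift for each $t\geq2$ and read $c$ above as the profile $(c^2,\dots,c^T)$.
\end{remark}

\end{document}
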